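\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[margin=25mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\smCE}{\mathrm{smCE}}
\newcommand{\Dist}{\mathrm{Dist}}

\begin{document}

\begin{center}
{\large\bf Lower bounds for sequential calibration\\ using moving averages with a hyperparameter close to one}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
The distance to calibration measures how far a sequence of $K$ probability forecasts is from a perfectly calibrated one. For binary outcomes, Qiao and Zheng proved that its minimax value lies between $\Omega(K^{1/3})$ and $\mathcal{O}(\sqrt{K})$ and left the correct order open. We show that the order is $\sqrt{K}$, for randomized as well as deterministic forecasters. The proof has two ingredients that also appear in Iiduka's analysis of Adam: an inner-product performance measure and a momentum recursion whose hyperparameter is close to one. Here the recursion generates the outcomes, and its final value serves as the comparison point in the measure. Running the recursion on a binary tree gives a second result. With $d \geq 196$ classes, every forecaster has worst-case calibration error at least $K^{1-28/\sqrt{d}}/(4\sqrt{d})$, and a similar bound holds for the distance to calibration. Thus, no exponent below one is attainable for all fixed numbers of classes.

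\section{Introduction}\label{sec:1}
\subsection{Background}
A forecaster is calibrated if, on the days when it announces probability $\theta$, the event occurs with frequency $\theta$. Foster and Vohra \cite{fv} showed that a randomized forecaster can be asymptotically calibrated on every binary sequence. The classical bound on the cumulative calibration error $\ECE_K$ after $K$ steps is $\mathcal{O}(K^{2/3})$ (see \cite{hart}). Qiao and Valiant \cite{qv} proved a lower bound of $\Omega(K^{0.528})$. Dagan et al.\ \cite{dagan} raised it to $\Omega(K^{0.543})$ and lowered the upper exponent slightly below $2/3$.

The error $\ECE_K$ is discontinuous in the forecasts. Two continuous alternatives are the smooth calibration error $\smCE_K$, which goes back to Kakade and Foster \cite{kf}, and the distance to calibration $\Dist_K$ of B{\l}asiok et al.\ \cite{bghn}. Qiao and Zheng \cite{qz} studied the latter in sequential prediction. They proved an upper bound of $\mathcal{O}(\sqrt{K})$ and a lower bound of $\Omega(K^{1/3})$, and they posed the problem of closing the gap. Their lower bound uses fair coins and an adversary that may stop early. They also showed that fair coins alone permit a polylogarithmic distance. Arunachaleswaran et al.\ \cite{acrs} then gave a deterministic forecaster with $\Dist_K \leq 2\sqrt{K}+1$ on every sequence. Vovk \cite{vovk} had earlier obtained square-root lower bounds for kernel tests, but his adversary sees the current forecast, so those bounds do not cover randomized forecasters.

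For a fixed number $d$ of classes, $\ECE_K = \tilde{\mathcal{O}}(K^{1-1/(d+1)})$ is attainable \cite{ms}. Peng \cite{peng} showed that average error $\epsilon$ can be reached in $d^{\tilde{\mathcal{O}}(1/\epsilon^2)}$ steps and gave a lower bound of $d^{\tilde{\Omega}(\log(1/\epsilon))}$ steps. Fishelson et al.\ \cite{fgms} gave a lower bound of $\exp(\mathrm{poly}(1/\epsilon))$ steps when $d \geq \mathrm{poly}(1/\epsilon)$. In both lower bounds, $d$ grows as $\epsilon \to 0$. For fixed $d$, the best lower exponents that we know of are those inherited from two classes. Table \ref{table:1} collects these bounds.

\begin{table}[htbp]
\caption{Earlier bounds on the minimax expected error after $K$ steps ($d$ is fixed, and $c>0$ is a small constant)}\label{table:1}
\centering
\begin{tabular}{llll}
\toprule
Classes & Error & Lower Bound & Upper Bound\\
\midrule
$2$ & $\Dist_K$, $\smCE_K$ & $\Omega(K^{1/3})$ \cite{qz} & $\mathcal{O}(\sqrt{K})$ \cite{qz,acrs}\\
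$2$ & $\ECE_K$ & $\Omega(K^{0.543})$ \cite{dagan} & $\mathcal{O}(K^{2/3-c})$ \cite{dagan}\\
$d$ & $\ECE_K$ & $\Omega(K^{0.543})$ \cite{dagan} & $\tilde{\mathcal{O}}(K^{1-1/(d+1)})$ \cite{ms}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Motivation}
Table \ref{table:1} leaves two questions. The first is that of \cite{qz}: can a randomized forecaster achieve distance $o(\sqrt{K})$ for binary outcomes? The second is whether the exponent must tend to one as the number of classes increases. The bounds in the table would allow, for example, an error of $C(d)K^{2/3}$ for every $d$. We relate both questions to a performance measure from stochastic optimization.

\subsubsection{Performance measure}
Iiduka \cite{iiduka} analyzed Adam \cite{adam} without Lipschitz smoothness by replacing the squared gradient norm with the inner products $\nabla f(\bm{\theta}_k)^\top(\bm{\theta}_k-\bm{\theta})$, where $\bm{\theta}$ is an arbitrary comparison point. His bounds favor a momentum
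\begin{align}\label{momentum}
\bm{m}_k := \beta\bm{m}_{k-1}+(1-\beta)\bm{g}_k
\end{align}
with $\beta$ close to one, for which each new input $\bm{g}_k$ is a small perturbation.

Consider a forecast $\theta_k\in[0,1]$ of an outcome $y_k\in\{0,1\}$. The gradient of the loss $(\theta-y_k)^2/2$ at $\theta_k$ is $\theta_k-y_k$, so the cumulative form of Iiduka's measure is
\begin{align}\label{pm}
P_K := \max_{\theta\in[0,1]}\sum_{k=1}^K(\theta_k-y_k)(\theta_k-\theta).
\end{align}
This is a calibration error with affine test functions, and $P_K\leq\smCE_K\leq2\Dist_K$ (Lemma \ref{lem:1}). A lower bound on \eqref{pm} is therefore enough for the first question. For the second, we let the comparison point depend on the forecast.

\subsection{Our results and contribution}
Our first contribution settles the problem of \cite{qz}. We feed the outcomes into \eqref{momentum} and draw each outcome with the current momentum as its probability. For every forecaster,
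\begin{align*}
\E\left[\sum_{k=1}^K(\theta_k-y_k)(\theta_k-m_K)\right]
\geq \frac{1-(1-(1-\beta)^2)^K}{4(1-\beta)}.
\end{align*}
The right-hand side has order $\sqrt{K}$ when $\beta=1-1/\sqrt{K}$, which matches the known upper bound.

Our second contribution shows that the exponent does tend to one. We run \eqref{momentum} with $\beta=1-7/\sqrt{d}$ on a binary tree of random class labels. The resulting bound holds for all $K$ and all $d\geq196$. It also implies that average error $\epsilon$ requires $\exp(\Omega(\min\{\sqrt{d},1/\epsilon\}))$ steps. We do not determine the exact exponent for $d$ classes. Table \ref{table:2} lists the results.

\begin{table}[htbp]
\caption{Lower bounds proved in this paper ($d\geq196$)}\label{table:2}
\centering
\begin{tabular}{lllll}
\toprule
Classes & Error & Parameter $\beta$ & Lower Bound & Reference\\
\midrule
$2$ & $\smCE_K$ & $1-1/\sqrt{K}$ & $\sqrt{K}/7$ (optimal order) & Corollary \ref{cor:1}\\
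$2$ & $\Dist_K$ & $1-1/\sqrt{K}$ & $\sqrt{K}/13$ (optimal order) & Corollary \ref{cor:1}\\
$d$ & $\ECE_K$ & $1-7/\sqrt{d}$ & $K^{1-28/\sqrt{d}}/(4\sqrt{d})$ & Theorem \ref{thm:3}\\
$d$ & $\Dist_K$, $\smCE_K$ & $1-7/\sqrt{d}$ & $K^{1-56/\sqrt{d}}/(192d^2)$ & Theorem \ref{thm:3}\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients have precedents. The binary process is a linear learning model of Bush and Mosteller \cite{bm}. That a bounded martingale can have total variation of order $\sqrt{K}$ is classical in repeated games \cite{mz}. Hierarchies of random choices on many time scales appear in lower bounds for swap regret \cite{ddfg,pr} and for calibration \cite{peng}. The new steps are the use of the final momentum as the comparison point and the test function of Lemma \ref{lem:3}, which works for trees of any depth over a fixed set of classes.

Section \ref{sec:2} defines the errors and the two outcome processes. Section \ref{sec:3} states and discusses the theorems, and Section \ref{sec:4} concludes. Appendix \ref{app} contains the proofs.

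\section{Mathematical preliminaries}\label{sec:2}
\subsection{Sequential calibration}
Write $[d]:=\{1,\ldots,d\}$. Let $\bm{e}_1,\ldots,\bm{e}_d$ be the standard basis of $\mathbb{R}^d$, $\Delta$ its convex hull, and $\bm{1}$ the all-ones vector. Inequalities between vectors are coordinatewise, and $\bm{x}_+$ and $\bm{x}_-$ are the positive and negative parts of $\bm{x}=\bm{x}_+-\bm{x}_-$.

At step $k\in[K]$, the forecaster announces $\bm{\theta}_k\in\Delta$ and then observes $\bm{y}_k\in\{\bm{e}_1,\ldots,\bm{e}_d\}$. For a test function $\bm{\phi}\colon\Delta\to\mathbb{R}^d$, put
\begin{align*}
R_K(\bm{\phi}):=\sum_{k=1}^K\bm{\phi}(\bm{\theta}_k)^\top(\bm{y}_k-\bm{\theta}_k).
\end{align*}
This is the sum in \eqref{pm} with the comparison point $\bm{\theta}_k+\bm{\phi}(\bm{\theta}_k)$. The three errors are
\begin{align*}
\ECE_K&:=\sum_{\bm{\theta}\in\Delta}\Big\|\sum_{k\colon\bm{\theta}_k=\bm{\theta}}(\bm{y}_k-\bm{\theta})\Big\|_1,\qquad
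\Dist_K:=\min_{(\bm{q}_k)}\sum_{k=1}^K\|\bm{\theta}_k-\bm{q}_k\|_1,\\
\smCE_K&:=\sup\left\{R_K(\bm{\phi})\colon\|\bm{\phi}(\bm{\theta})\|_\infty\leq1,\ \|\bm{\phi}(\bm{\theta})-\bm{\phi}(\bm{\theta}')\|_\infty\leq\|\bm{\theta}-\bm{\theta}'\|_1\text{ on }\Delta\right\}.
\end{align*}
The minimum is over the sequences $(\bm{q}_k)\in\Delta^K$ whose $\ECE_K$ on the same outcomes is zero. For two classes we use the scalar convention of \cite{qz}: $y_k\in\{0,1\}$, $\theta_k,q_k\in[0,1]$, test functions are real-valued, and all norms are absolute values.

The lower bounds use only the following conditions.
\begin{enumerate}
\item[(S1)] The forecast $\bm{\theta}_k$ is a measurable function of $\bm{y}_1,\ldots,\bm{y}_{k-1}$ and a random seed $\omega$. This function may depend on $K$ and on the law of the outcomes.
\item[(S2)] The seed $\omega$ is independent of the randomness that generates the outcomes.
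\end{enumerate}
For an error $\mathrm{Err}_K$, let $V(\mathrm{Err}_K)$ be the infimum over forecasters of the maximum of $\E[\mathrm{Err}_K]$ over fixed outcome sequences. By averaging, a lower bound for a random sequence is a lower bound on $V$. It also holds against adversaries that react to past forecasts.

\subsection{Outcomes generated by momentum}
We write $\eta:=1-\beta$ throughout. Algorithm \ref{algo:1} generates binary outcomes.

\begin{algorithm}[ht]
\caption{Outcomes for two classes}\label{algo:1}
\begin{algorithmic}[1]
\REQUIRE $\beta\in[0,1)$
\STATE $m_0:=1/2$
\FOR{$k=1,\ldots,K$}
\STATE Draw $y_k=1$ with probability $m_{k-1}$, and $y_k=0$ otherwise
\STATE $m_k:=\beta m_{k-1}+\eta y_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{algo:2} returns $2^n$ probability vectors $\bm{z}_1,\ldots,\bm{z}_{2^n}$. We call the variables $J$ drawn in all of its recursive calls the \emph{labels}. To obtain $K$ outcomes, we set $n:=\lceil\log_2K\rceil$ and, given the labels, draw $\bm{y}_1,\ldots,\bm{y}_K$ independently with means $\bm{z}_1,\ldots,\bm{z}_K$.

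\begin{algorithm}[ht]
\caption{Procedure $Z(n)$ for $d$ classes}\label{algo:2}
\begin{algorithmic}[1]
\REQUIRE $\beta\in(0,1)$, an integer $n\geq0$
\STATE Draw a fresh label $J$ uniformly from $[d]$
\IF{$n=0$}
\RETURN $(\bm{e}_J)$
\ENDIF
\STATE Obtain $(\bm{z}_l)_{l=1}^N$ and $(\tilde{\bm{z}}_l)_{l=1}^N$, $N:=2^{n-1}$, from two independent calls of $Z(n-1)$
\RETURN $(\bm{z}_1,\ldots,\bm{z}_N,\ \beta\tilde{\bm{z}}_1+\eta\bm{e}_J,\ldots,\beta\tilde{\bm{z}}_N+\eta\bm{e}_J)$
\end{algorithmic}
\end{algorithm}

\section{Analysis of Sequential Calibration}\label{sec:3}
\subsection{Optimal rate for two classes with $\beta$ close to $1$}
\subsubsection{Lower bound for every forecaster}
On the outcomes of Algorithm \ref{algo:1}, the expected sum in \eqref{pm} at $\theta=m_K$ can be computed exactly.

\begin{thm}\label{thm:1}
Let (S1)--(S2) hold, and let the outcomes come from Algorithm \ref{algo:1}. Then, for all $K\geq1$ and $\beta\in[0,1)$,
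\begin{align*}
\E\left[\sum_{k=1}^K(\theta_k-y_k)(\theta_k-m_K)\right]
=\underbrace{\frac{1-(1-\eta^2)^K}{4\eta}}_{C_1(\beta,K)}
+\underbrace{\sum_{k=1}^K\E\left[(\theta_k-m_{k-1})^2\right]}_{C_2}.
\end{align*}
In particular, $2\E[\Dist_K]\geq\E[\smCE_K]\geq\E[P_K]\geq C_1(\beta,K)$.
\end{thm}

The forecaster controls only $C_2$, which is nonnegative. This is the reason for drawing the outcomes from the momentum. With fair coins, the summands of $C_2$ would be $\E[(\theta_k-1/2)(\theta_k-m_{k-1})]$, which the forecaster could make negative.

Since $C_1(\beta,K)\leq\min\{1/\eta,\eta K\}/4$, the term $C_1$ stays bounded for fixed $\beta$ and vanishes as $\beta\to1$ for fixed $K$. It has order $\sqrt{K}$ when $1-\beta$ has order $1/\sqrt{K}$.

\subsubsection{Matching upper bound}
Used as a forecaster, the same recursion attains this order for the smooth calibration error.

\begin{thm}\label{thm:2}
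Let $\beta\in[0,1)$, $\theta_1:=1/2$, and $\theta_{k+1}:=\beta\theta_k+\eta y_k$. Then, for every binary sequence,
\begin{align*}
\smCE_K\leq\frac{1}{2\eta}+\frac{\eta K}{2}.
\end{align*}
\end{thm}

An upper bound of order $\sqrt{K}$ is already known \cite{qz,acrs}. We include Theorem \ref{thm:2} because it shows that one value of $\beta$ serves both the forecaster and the adversary. Its proof telescopes a primitive of the test function, in the way that \cite{iiduka} telescopes a squared distance. The same device is used for gradient dynamics in games \cite{ahunbay}.

\begin{cor}\label{cor:1}
For two classes and all $K\geq1$,
\begin{align*}
\frac{\sqrt{K}}{7}\leq V(P_K)\leq V(\smCE_K)\leq\sqrt{K}
\quad\text{and}\quad
\frac{\sqrt{K}}{13}\leq V(\Dist_K)\leq2\sqrt{K}+1.
\end{align*}
\end{cor}

Hence the forecaster of \cite{acrs} is optimal up to a constant factor, and randomization cannot improve the order. Affine tests alone are enough to force this order.

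\subsection{Lower bounds for $d$ classes with $\beta$ close to $1$}
\subsubsection{Error after $K$ steps}
For Algorithm \ref{algo:2}, the hyperparameter depends on $d$ and not on $K$.

\begin{thm}\label{thm:3}
Let (S1)--(S2) hold, let $d\geq196$, and let the outcomes come from Algorithm \ref{algo:2} with $\beta=1-7/\sqrt{d}$. Then, for all $K\geq1$,
\begin{align*}
\E[\ECE_K]\geq\frac{K^{1-28/\sqrt{d}}}{4\sqrt{d}}
\quad\text{and}\quad
3\E[\Dist_K]\geq\E[\smCE_K]\geq\frac{K^{1-56/\sqrt{d}}}{64d^2}.
\end{align*}
\end{thm}

For every $a<1$, Theorem \ref{thm:3} gives a fixed $d$ for which none of the three errors can be $\mathcal{O}(K^a)$. In particular, the square-root rate of Corollary \ref{cor:1} does not extend to all fixed $d$, whatever constant is allowed. We have not optimized the numbers $28$ and $56$.

The choice of $\beta$ balances two losses. Each level of the tree shrinks the outcomes by a factor of $1-\eta$. Also, a forecast can put mass of order $\eta$ on about $1/\eta$ classes, so it anticipates a fresh label with probability about $1/(\eta d)$. The two losses have the same order when $\eta^2d$ is constant.

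\subsubsection{Number of steps needed for precision $\epsilon$}
\begin{cor}\label{cor:2}
Let $d\geq196$, $0<\epsilon\leq1/112$, and $d_\epsilon:=\min\{d,\lfloor(8\epsilon)^{-2}\rfloor\}$. If a forecaster for $d$ classes has $\E[\ECE_K]\leq\epsilon K$ on every outcome sequence, then
\begin{align*}
K\geq\left(\frac{1}{4\epsilon\sqrt{d_\epsilon}}\right)^{\sqrt{d_\epsilon}/28}\geq2^{\sqrt{d_\epsilon}/28}.
\end{align*}
\end{cor}

For fixed $d$ and $\epsilon\to0$, this is $(1/\epsilon)^{\Omega(\sqrt{d})}$. For $d\geq(8\epsilon)^{-2}$, it is $\exp(\Omega(1/\epsilon))$, which may be compared with the lower bound $\exp(\mathrm{poly}(1/\epsilon))$ of \cite{fgms} and the upper bound $d^{\tilde{\mathcal{O}}(1/\epsilon^2)}$ of \cite{peng}.

\section{Conclusion and Future Work}\label{sec:4}
We used an inner-product performance measure and momentum with a hyperparameter close to one to construct outcomes that are hard to forecast. For two classes, the minimax distance to calibration and the minimax smooth calibration error are $\Theta(\sqrt{K})$. For $d$ classes, the optimal exponents of all three errors tend to one as $d$ grows.

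The exponent of $\ECE_K$ lies between $1-28/\sqrt{d}$ and $1-1/(d+1)$, and closing this gap remains open. It would also be useful to find the smallest number of classes for which the distance to calibration is not $\mathcal{O}(\sqrt{K})$.

\appendix
\section{Appendix}\label{app}
\subsection{Lemmas}
\begin{lem}\label{lem:1}
For two classes, $P_K\leq\smCE_K\leq2\Dist_K$. For $d$ classes, $\smCE_K\leq3\Dist_K$, and $R_K(\bm{\phi})\leq\ECE_K$ for every $\bm{\phi}\colon\Delta\to[-1,1]^d$.
\end{lem}

\begin{proof}
For $\theta\in[0,1]$, the function $\phi(t):=\theta-t$ is $1$-Lipschitz and bounded by $1$ on $[0,1]$, and $R_K(\phi)$ is the sum in \eqref{pm}. Thus $P_K\leq\smCE_K$.

Grouping the steps by their forecast and applying H\"older's inequality gives $|R_K(\bm{\phi})|\leq\ECE_K$ whenever $\bm{\phi}$ takes values in $[-1,1]^d$. Now let $\bm{\phi}$ be admissible for $\smCE_K$, and let $(\bm{q}_k)$ have zero calibration error. Then $\sum_k\bm{\phi}(\bm{q}_k)^\top(\bm{y}_k-\bm{q}_k)=0$, and so
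\begin{align*}
R_K(\bm{\phi})
&=\sum_{k=1}^K\left\{(\bm{\phi}(\bm{\theta}_k)-\bm{\phi}(\bm{q}_k))^\top(\bm{y}_k-\bm{\theta}_k)+\bm{\phi}(\bm{q}_k)^\top(\bm{q}_k-\bm{\theta}_k)\right\}\\
&\leq\sum_{k=1}^K(\|\bm{y}_k-\bm{\theta}_k\|_1+1)\|\bm{\theta}_k-\bm{q}_k\|_1.
\end{align*}
Finally, $\|\bm{y}_k-\bm{\theta}_k\|_1\leq2$, and $|y_k-\theta_k|\leq1$ in the scalar convention.
\end{proof}

\begin{lem}\label{lem:2}
In Algorithm \ref{algo:1}, let $\mathcal{F}_k:=\sigma(\omega,y_1,\ldots,y_k)$. Under (S2), $(m_k)$ is an $(\mathcal{F}_k)$-martingale in $[0,1]$, and $\E[m_k(1-m_k)]=(1-\eta^2)^k/4$.
\end{lem}

\begin{proof}
Each $m_k$ is a convex combination of points of $[0,1]$. Given $\mathcal{F}_{k-1}$, the increment $m_k-m_{k-1}=\eta(y_k-m_{k-1})$ has mean zero and variance $\eta^2m_{k-1}(1-m_{k-1})$. Hence
\begin{align*}
\E[m_k(1-m_k)\mid\mathcal{F}_{k-1}]=(1-\eta^2)m_{k-1}(1-m_{k-1}),
\end{align*}
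and the formula follows from $m_0=1/2$.
\end{proof}

For Algorithm \ref{algo:2}, we define the $\sigma$-field $\mathcal{G}^n_k$ of labels disclosed before step $k\in[2^n]$. Let $\mathcal{G}^0_1$ be trivial. In $Z(n+1)$, let $\mathcal{H}$ be generated by all labels of the first recursive call, and mark objects of the second call with a tilde. For $l\in[2^n]$, put
\begin{align*}
\mathcal{G}^{n+1}_l:=\mathcal{G}^n_l
\quad\text{and}\quad
\mathcal{G}^{n+1}_{2^n+l}:=\sigma(\mathcal{H},J,\tilde{\mathcal{G}}^n_l).
\end{align*}
By induction, $\bm{z}_1,\ldots,\bm{z}_{k-1}$ are $\mathcal{G}^n_k$-measurable. The labels form a finite probability space, so the statements below hold for every realization.

The next lemma constructs the test function. Properties (a) and (d) are the ones we apply. Property (b) limits the harm that a test built for the first half of the steps can do in the second half. Property (c) allows us to cancel the effect of the second half on the first.

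\begin{lem}\label{lem:3}
Let $d\geq196$, $\eta=7/\sqrt{d}$, and $A:=\{\bm{x}\in\mathbb{R}^d\colon\bm{1}^\top\bm{x}=1\}$. For every $n\geq0$, there is a vector $\bm{\phi}^n=\bm{\phi}^n(\bm{x},\bm{r})$, determined by the labels of $Z(n)$ and Borel in $(\bm{x},\bm{r})\in A\times\Delta$, such that, for all $(\bm{x},\bm{r})$,
\begin{enumerate}
\item[\rm(a)] $\bm{0}\leq\bm{\phi}^n\leq(12/\eta)\bm{1}$;
\item[\rm(b)] $(\bm{x}_++\bm{r})^\top\bm{\phi}^n\leq4$;
\item[\rm(c)] $\E[\bm{\phi}^n]\leq\bm{1}$;
\item[\rm(d)] $\E[(\bm{z}_k-\bm{x})^\top\bm{\phi}^n\mid\mathcal{G}^n_k]\geq\beta^{2n}$ for all $k\in[2^n]$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $\eta\leq1/2$ and $1/(\eta d)=\eta/49$. If $\|\bm{x}_-\|_1\geq1$, let $\bm{\phi}^n$ be the indicator vector of $\{i\colon x_i<0\}$ for every $n$. Then (a)--(c) are immediate, and $(\bm{z}_k-\bm{x})^\top\bm{\phi}^n\geq\|\bm{x}_-\|_1\geq1$ gives (d).

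From now on, let $\|\bm{x}_-\|_1<1$ and put $\bm{\pi}:=\bm{x}_++\bm{r}$. Then $\bm{\pi}\geq\bm{x}$ and $\|\bm{\pi}\|_1=2+\|\bm{x}_-\|_1\leq3$. Call $j\in[d]$ \emph{light} if $\pi_j\leq\eta/4$, and \emph{heavy} otherwise. Define
\begin{align*}
s_j:=\begin{cases}\dfrac{4-\eta}{4-\eta+8\pi_j/\eta}&(j\text{ light}),\\[2mm]0&(j\text{ heavy}),\end{cases}
\qquad\bar{s}:=\frac1d\sum_{j=1}^ds_j.
\end{align*}
For light $j$ we have $1/2\leq s_j\leq1$, and for every $j$ we have $1-s_j\leq4\pi_j/\eta$. Therefore,
\begin{align}\label{heavy}
\mathbb{P}(J\text{ is heavy})\leq1-\bar{s}\leq\frac{12}{\eta d}\leq\frac{\eta}{4}.
\end{align}

\emph{The case $n=0$.} Let $\bm{\phi}^0:=(8/\eta)\bm{e}_J$ if $J$ is light, and $\bm{\phi}^0:=\bm{0}$ otherwise. Then (a) holds, $\bm{\pi}^\top\bm{\phi}^0\leq2$, and $\E[\bm{\phi}^0]\leq(8\eta/49)\bm{1}$. Since $\bm{z}_1=\bm{e}_J$, \eqref{heavy} gives $\E[(\bm{z}_1-\bm{x})^\top\bm{\phi}^0]\geq(8/\eta)(1-\eta/4)^2\geq1$.

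\emph{Construction of $\bm{\phi}^{n+1}$.} Assume the lemma for $n$ and all $(\bm{x},\bm{r})$. Let $\bm{\phi}:=\bm{\phi}^n(\bm{x},\bm{r})$ be computed from the first call, and let $\tilde{\bm{\phi}}^n$ be the function belonging to the second call. For $j\in[d]$, put
\begin{align*}
\bm{x}^j&:=\frac{\bm{x}-\eta\bm{e}_j}{\beta}\in A,&
\bm{r}^j&:=\beta\bm{r}+\eta\bm{e}_j\in\Delta,\\
\bm{\psi}^j&:=\beta\tilde{\bm{\phi}}^n(\bm{x}^j,\bm{r}^j),&
\lambda_j&:=\max\{8/\eta-\beta\phi_j,\,0\},
\end{align*}
and define the $\mathcal{H}$-measurable vector
\begin{align*}
\bm{u}:=\frac1d\sum_{j\text{ light}}\frac{s_j}{\bar{s}}\lambda_j\bm{e}_j+\frac1d\sum_{j\text{ heavy}}\E[\bm{\psi}^j].
\end{align*}
By (a) and (c) for $n$, \eqref{heavy}, and $\bar{s}\geq7/8$,
\begin{align*}
0\leq u_i\leq\frac{8}{\eta d\bar{s}}+\frac{\eta}{4}\leq\frac{64\eta}{343}+\frac{\eta}{4}\leq\eta\qquad(i\in[d]).
\end{align*}
Thus $\bm{c}:=\eta\bm{1}-\bm{u}$ satisfies $\bm{0}\leq\bm{c}\leq\eta\bm{1}$. We set
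\begin{align*}
\bm{w}:=\beta\bm{\phi}+\lambda_J\bm{e}_J+\bm{c},\qquad
\bm{\phi}^{n+1}:=\begin{cases}(s_J/\bar{s})\,\bm{w}&(J\text{ light}),\\ \bm{\psi}^J&(J\text{ heavy}).\end{cases}
\end{align*}
This vector is nonnegative and Borel in $(\bm{x},\bm{r})$. Since $\mathcal{H}$, $J$, and the second call are independent,
\begin{align}\label{flat}
\E[\bm{\phi}^{n+1}\mid\mathcal{H}]=\beta\bm{\phi}+\bm{c}+\bm{u}=\beta\bm{\phi}+\eta\bm{1}.
\end{align}

\emph{Property (a).} For heavy $J$, it follows from (a) for $n$. For light $J$, every coordinate of $\bm{w}$ is at most
\begin{align*}
\max\left\{\frac{12\beta}{\eta},\frac{8}{\eta}\right\}+\eta\leq\frac{12}{\eta}-3\leq\frac{12}{\eta}\bar{s},
\end{align*}
where the last step uses \eqref{heavy}. Since $s_J\leq1$, (a) follows.

\emph{Property (b).} For light $J$, (b) for $n$ and $\|\bm{\pi}\|_1\leq3$ give
\begin{align}\label{harm}
\bm{\pi}^\top\bm{w}\leq4\beta+\frac{8\pi_J}{\eta}+3\eta=4-\eta+\frac{8\pi_J}{\eta}.
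\end{align}
The definition of $s_J$ and \eqref{heavy} then yield $\bm{\pi}^\top\bm{\phi}^{n+1}\leq(4-\eta)/\bar{s}\leq4$. For heavy $J$, the identity $\bm{x}=\beta\bm{x}^J+\eta\bm{e}_J$ gives $\bm{x}_+\leq\beta\bm{x}^J_++\eta\bm{e}_J$. Hence $\beta\bm{\pi}\leq\bm{x}^J_++\bm{r}^J$, and
\begin{align*}
\bm{\pi}^\top\bm{\psi}^J\leq(\bm{x}^J_++\bm{r}^J)^\top\tilde{\bm{\phi}}^n(\bm{x}^J,\bm{r}^J)\leq4.
\end{align*}

\emph{Property (c).} By \eqref{flat}, $\E[\bm{\phi}^{n+1}]\leq(\beta+\eta)\bm{1}=\bm{1}$.

\emph{Property (d) for $k\leq2^n$.} Here $\bm{z}_k$ is $\mathcal{H}$-measurable, $\mathcal{G}^{n+1}_k=\mathcal{G}^n_k\subset\mathcal{H}$, and $\bm{1}^\top(\bm{z}_k-\bm{x})=0$. So \eqref{flat} gives
\begin{align*}
\E[(\bm{z}_k-\bm{x})^\top\bm{\phi}^{n+1}\mid\mathcal{G}^{n+1}_k]
=\beta\,\E[(\bm{z}_k-\bm{x})^\top\bm{\phi}\mid\mathcal{G}^n_k]\geq\beta^{2n+1}\geq\beta^{2n+2}.
\end{align*}

\emph{Property (d) for $k=2^n+l$.} Now $J$ is $\mathcal{G}^{n+1}_k$-measurable and $\bm{z}_k=\beta\tilde{\bm{z}}_l+\eta\bm{e}_J$. Suppose that $J$ is light. Since $\bm{w}\geq\bm{0}$ and $w_J\geq8/\eta$, we have $\bm{z}_k^\top\bm{w}\geq8$. By \eqref{harm}, $\bm{x}^\top\bm{w}\leq\bm{\pi}^\top\bm{w}\leq6$. Therefore,
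\begin{align*}
(\bm{z}_k-\bm{x})^\top\bm{\phi}^{n+1}\geq 2s_J/\bar{s}\geq1.
\end{align*}
Suppose instead that $J=j$ is heavy. Then $\bm{z}_k-\bm{x}=\beta(\tilde{\bm{z}}_l-\bm{x}^j)$. The second call is independent of $(\mathcal{H},J)$, so on this event
\begin{align*}
\E[(\bm{z}_k-\bm{x})^\top\bm{\phi}^{n+1}\mid\mathcal{G}^{n+1}_k]
=\beta^2\,\E[(\tilde{\bm{z}}_l-\bm{x}^j)^\top\tilde{\bm{\phi}}^n(\bm{x}^j,\bm{r}^j)\mid\tilde{\mathcal{G}}^n_l]\geq\beta^{2n+2}.
\end{align*}
This finishes the induction.
\end{proof}

\begin{lem}\label{lem:4}
Let (S1)--(S2) hold, and let the outcomes come from Algorithm \ref{algo:2}. Let $\bm{\chi}\colon\Delta\to\mathbb{R}^d$ be a bounded Borel function determined by the labels. If $\E[\bm{\chi}(\bm{\theta})^\top(\bm{z}_k-\bm{\theta})\mid\mathcal{G}^n_k]\geq\gamma$ for all $\bm{\theta}\in\Delta$ and $k\in[K]$, then $\E[R_K(\bm{\chi})]\geq\gamma K$.
\end{lem}

\begin{proof}
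Realize $\bm{y}_l$ as a function of $\bm{z}_l$ and a uniform variable $U_l$, where $\omega$, $U_1,\ldots,U_K$, and the labels are independent. Integrating over $U_k$ gives
\begin{align*}
\E[\bm{\chi}(\bm{\theta}_k)^\top(\bm{y}_k-\bm{\theta}_k)]=\E[\bm{\chi}(\bm{\theta}_k)^\top(\bm{z}_k-\bm{\theta}_k)].
\end{align*}
Fix $\omega,U_1,\ldots,U_{k-1}$. This does not change the law of the labels. The forecast $\bm{\theta}_k$ becomes a function of $\bm{z}_1,\ldots,\bm{z}_{k-1}$, so it is constant on each atom of $\mathcal{G}^n_k$. Applying the hypothesis on each atom shows that the expectation above is at least $\gamma$. Summing over $k$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}
\begin{proof}
The variables $\theta_k$ and $y_k$ are $\mathcal{F}_k$-measurable, and $\E[m_K\mid\mathcal{F}_k]=m_k$ by Lemma \ref{lem:2}. Using $m_k=m_{k-1}+\eta(y_k-m_{k-1})$, we obtain
\begin{align*}
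\E[(\theta_k-y_k)(\theta_k-m_K)]
=\E[(\theta_k-y_k)(\theta_k-m_{k-1})]+\eta\,\E[(y_k-\theta_k)(y_k-m_{k-1})].
\end{align*}
By (S1), $\theta_k$ is $\mathcal{F}_{k-1}$-measurable. Given $\mathcal{F}_{k-1}$, the outcome $y_k$ has mean $m_{k-1}$ and variance $m_{k-1}(1-m_{k-1})$. The right-hand side therefore equals
\begin{align*}
\E[(\theta_k-m_{k-1})^2]+\eta\,\E[m_{k-1}(1-m_{k-1})]
=\E[(\theta_k-m_{k-1})^2]+\frac{\eta}{4}(1-\eta^2)^{k-1}.
\end{align*}
Summing over $k\in[K]$ gives the identity. The inequalities follow from $m_K\in[0,1]$ and Lemma \ref{lem:1}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}
\begin{proof}
Let $\phi\colon[0,1]\to[-1,1]$ be $1$-Lipschitz, and put $\Phi(t):=\int_{1/2}^t\phi(s)\,\mathrm{d}s$. Since $\theta_{k+1}-\theta_k=\eta(y_k-\theta_k)$ has absolute value at most $\eta$,
\begin{align*}
\eta\,\phi(\theta_k)(y_k-\theta_k)\leq\Phi(\theta_{k+1})-\Phi(\theta_k)+\frac{\eta^2}{2}.
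\end{align*}
Sum over $k$, use $\Phi(\theta_1)=0$ and $\Phi(\theta_{K+1})\leq1/2$, and divide by $\eta$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:1}}
\begin{proof}
Take $\eta=1/\sqrt{K}$. Then $C_1(\beta,K)\geq(1-e^{-1})\sqrt{K}/4\geq0.158\sqrt{K}$, so Theorem \ref{thm:1} gives both lower bounds. Lemma \ref{lem:1} and Theorem \ref{thm:2} give $V(P_K)\leq V(\smCE_K)\leq\sqrt{K}$. The last upper bound is the main theorem of \cite{acrs}: for each $K$, there is a deterministic forecaster with $\Dist_K\leq2\sqrt{K}+1$ on every binary sequence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}
\begin{proof}
Put $\gamma:=K^{-28/\sqrt{d}}/(4\sqrt{d})$. Concavity of $\log(1-t)$ on $[0,1/2]$ gives $\beta\geq2^{-2\eta}$. Since $n\leq\log_2K+1$ and $\beta\geq1/2$, we have $\beta^{2n}\geq K^{-4\eta}/4$, and hence $\eta\beta^{2n}/6\geq\gamma$. For $\bm{x}\in A$, define
\begin{align*}
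\bm{\chi}(\bm{x}):=\frac{\eta}{6}\bm{\phi}^n(\bm{x},\bm{1}/d)-\bm{1}.
\end{align*}
By Lemma \ref{lem:3}(a), $\bm{\chi}$ takes values in $[-1,1]^d$. By Lemma \ref{lem:3}(d) and $\bm{1}^\top(\bm{z}_k-\bm{x})=0$,
\begin{align}\label{gain}
\E[\bm{\chi}(\bm{x})^\top(\bm{z}_k-\bm{x})\mid\mathcal{G}^n_k]\geq\gamma\qquad(\bm{x}\in A,\ k\in[K]).
\end{align}
Lemmas \ref{lem:1} and \ref{lem:4} now give $\E[\ECE_K]\geq\gamma K$, which is the first assertion.

For the second assertion, we smooth $\bm{\chi}$. Let $B:=\{\bm{\zeta}\colon\bm{1}^\top\bm{\zeta}=0,\ \|\bm{\zeta}\|_1\leq\gamma/2\}$, and let $\bar{\bm{\chi}}(\bm{\theta})$ be the average of $\bm{\chi}(\bm{\theta}+\bm{\zeta})$ over $\bm{\zeta}\in B$ with respect to $(d-1)$-dimensional volume. Apply \eqref{gain} at $\bm{x}=\bm{\theta}+\bm{\zeta}$, use $|\bm{\chi}(\bm{x})^\top\bm{\zeta}|\leq\gamma/2$, and average over $\bm{\zeta}$. This gives
\begin{align*}
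\E[\bar{\bm{\chi}}(\bm{\theta})^\top(\bm{z}_k-\bm{\theta})\mid\mathcal{G}^n_k]\geq\frac{\gamma}{2}\qquad(\bm{\theta}\in\Delta,\ k\in[K]).
\end{align*}

Let $\bm{\theta},\bm{\theta}'\in\Delta$ and $t:=\|\bm{\theta}-\bm{\theta}'\|_1/\gamma$. If $t\leq1$, both $\bm{\theta}+B$ and $\bm{\theta}'+B$ contain $(\bm{\theta}+\bm{\theta}')/2+(1-t)B$. This set occupies a fraction $(1-t)^{d-1}\geq1-dt$ of each. Hence
\begin{align*}
\|\bar{\bm{\chi}}(\bm{\theta})-\bar{\bm{\chi}}(\bm{\theta}')\|_\infty\leq2dt=\frac{2d}{\gamma}\|\bm{\theta}-\bm{\theta}'\|_1,
\end{align*}
and the same bound is trivial for $t>1$. Thus $\gamma\bar{\bm{\chi}}/(2d)$ is admissible for $\smCE_K$, and Lemma \ref{lem:4} yields
\begin{align*}
\E[\smCE_K]\geq\frac{\gamma^2K}{4d}=\frac{K^{1-56/\sqrt{d}}}{64d^2}.
\end{align*}
The bound on $\Dist_K$ follows from Lemma \ref{lem:1}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:2}}
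\begin{proof}
The assumptions give $196\leq d_\epsilon\leq d$ and $4\epsilon\sqrt{d_\epsilon}\leq1/2$. Restrict the outcomes to the first $d_\epsilon$ classes, and move the mass that each forecast puts on the other classes to the first class. This linear map fixes the outcomes and does not increase the $\ell_1$ norm. By the triangle inequality, it does not increase $\ECE_K$. We thus obtain a forecaster for $d_\epsilon$ classes with $\E[\ECE_K]\leq\epsilon K$. Theorem \ref{thm:3} gives $\epsilon\geq K^{-28/\sqrt{d_\epsilon}}/(4\sqrt{d_\epsilon})$, and solving for $K$ proves the corollary.
\end{proof}

\end{document}
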